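# SOLVING TWO MONOTONE EQUILIBRIUM PROBLEMS FOR ALL WEIGHTS: A COMPLEXITY THRESHOLD IN DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many oracle calls are needed to solve every convex combination of two monotone equilibrium problems to accuracy $\varepsilon$ in the dual gap. The problems have bounded diagonal subgradients on the unit ball of $\mathbb R^d$, and $d$ is fixed. A grid of weights gives the exponent $1$ of $1/\varepsilon$, while two convex objectives admit the exponent $1/2$. We prove that the optimal exponent for equilibrium problems equals $1/2$ if and only if $d\le2$, that it is at most $(d+1)/(d+3)$, and that it tends to $1$ as $d\to\infty$. The upper bounds come from a deterministic bisection method. The lower bounds hold for randomized methods and Lipschitz variational inequalities, even when exact resolvents are available.

*2020 Mathematics Subject Classification.* 90C33, 90C29, 90C60, 47H05.

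*Key words and phrases.* Equilibrium problems, monotone, Pareto solutions, oracle complexity, Heisenberg group.

## 1. Introduction

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $C\subseteq\mathbb B$ be closed and convex with nonempty interior. Consider bifunctions $F,f:C\times C\to\mathbb R$ which vanish on the diagonal and are convex in the second variable. The equilibrium problem of Blum and Oettli [6] is

$$\text{Find } x\in C \text{ such that } f(x,y)\ge0\quad\forall y\in C. \tag*{$EP(f,C)$}$$

The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ on $C\times C$.

Anh and Hien [1] proposed methods for finding a common solution of $EP(F,C)$ and $EP(f,C)$. Their leading example is the minimization of two objectives $g_1,g_2$, for which

$$F(x,y)=g_1(y)-g_1(x),\qquad f(x,y)=g_2(y)-g_2(x). \tag{1.1}$$

They were motivated by the difficulty of choosing scalarization weights. A common solution removes this difficulty, since it solves $EP(f_t,C)$ for every bifunction

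$$f_t=(1-t)F+tf,\qquad t\in[0,1].$$

When the criteria conflict, however, no common solution exists. One then wants the weak Pareto solutions: the points $x$ for which no $y$ makes both $F(x,y)$ and $f(x,y)$ negative. By convex separation, these are exactly the points that solve $EP(f_t,C)$ for some $t$. Thus the way to avoid choosing a weight is to solve for all weights:

$$\text{Find } x:[0,1]\to C \text{ such that } f_t(y,x(t))\le\varepsilon\quad\forall t\in[0,1],\ \forall y\in C. \tag{1.2}$$

Accuracy is measured here by the dual (Minty) gap. In the case (1.1), this is the error in the weighted objective.

For two convex Lipschitz objectives, $O(\varepsilon^{-1/2})$ weighted problems suffice in every dimension. This is the rate of the sandwich method (Rote [17]); see also Giesen et al. [10], and Ararat, Ulus and Umer [3] for more objectives. Under strong convexity and additional smoothness, information can be shared between weights by path following [5] or by learning the solution path [8]. Lee et al. [14] studied the dependence on the weight for strongly monotone vector variational inequalities. In fixed dimension, a single monotone problem costs only $O(\log(1/\varepsilon))$ calls by cutting planes [15], so a uniform grid solves (1.2) with $O(\varepsilon^{-1}\log(1/\varepsilon))$ calls. We know of no better published bound for general monotone pairs.

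The rate $\varepsilon^{-1/2}$ rests on the concavity of the optimal value in $t$, and an equilibrium problem has no optimal value. We ask whether the rate survives nevertheless.

Suppose that $F,f$ are monotone and that a call at $x$ returns subgradients of $F(x,\cdot)$ and $f(x,\cdot)$ at $x$, of norm at most $1$. Let $N_d(\varepsilon)$ be the least number of calls with which a deterministic method solves (1.2) for all such pairs on $C=\mathbb B$. Put

$$\alpha(d)=\limsup_{\varepsilon\to0}\frac{\log N_d(\varepsilon)}{\log(1/\varepsilon)}.$$

**Theorem 1.1.** *The following statements hold.*

(i) $\alpha(1)=\alpha(2)=\frac12$.

(ii) $0.5005\le\alpha(d)\le\frac{d+1}{d+3}$ *for every $d\ge3$.*

(iii) $\alpha(d)\ge1-c\,d^{-1/3}\log d$ *for $d\ge2$, where $c$ is an absolute constant.*

So the grid can be beaten by a power of $\varepsilon$ in every fixed dimension, but no exponent below $1$ works in all dimensions. The exponent of biobjective optimization is attainable exactly when $d\le2$. We do not determine the value of $\alpha(d)$ for $d\ge3$, and we count oracle calls only, not arithmetic operations.

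The threshold has an algebraic explanation. Solutions for nearby weights generate a nearly skew-symmetric matrix of rank at most $d+1$. Skew-symmetric matrices have even rank, so in the plane this matrix is close to one of rank two. In $\mathbb R^3$ rank four becomes possible, and solutions can follow a fractal vertical curve of the Heisenberg group.

Vertical curves of anomalous size were found by Kozhevnikov [13] and by Antonelli and Young [2], and our iterated helix is modeled on their examples. In high dimension we also use the known embedding of an ordered set by halfspaces with logarithmic margin [4, 9]. What we add is the link between this geometry and monotone problems, in both directions, and the planar rigidity.

## 2. Preliminaries

The letters $c$ and $c_d$ denote positive constants, absolute or depending only on $d$, whose values may change. We work under the following conditions.

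$(A_1)$ $F$ and $f$ are monotone and vanish on the diagonal.

$(A_2)$ $F(x,\cdot)$ and $f(x,\cdot)$ are convex for each $x\in C$.

$(A_3)$ A call at $x\in C$ returns $G(x),H(x)\in\mathbb B$ such that $F(x,y)\ge\langle G(x),y-x\rangle$ and $f(x,y)\ge\langle H(x),y-x\rangle$ for all $y\in C$.

No continuity is assumed. By $(A_1)$ and $(A_3)$, the operators $G_t=(1-t)G+tH$ are monotone.

We use the accuracy certificates of Nemirovski, Onn and Rothblum [15]. Let $u^1,u^2,\dots$ be the points called so far. For a probability vector $\lambda$ on these points, put

$$x_\lambda=\sum_i\lambda_iu^i,\qquad R_\lambda(t,y)=\sum_i\lambda_i\langle G_t(u^i),u^i-y\rangle .$$

Then

$$R_\lambda(t,y)=R_\lambda(s,y)+(t-s)\ell_\lambda(y), \tag{2.1}$$

where $\ell_\lambda$ is affine, $2$-Lipschitz, and bounded in absolute value by $4$ on $C$. Our assumptions give

$$f_t(y,x_\lambda)\le\sum_i\lambda_if_t(y,u^i)\le-\sum_i\lambda_if_t(u^i,y)\le R_\lambda(t,y), \tag{2.2}$$

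$$R_\lambda(t,x_{\lambda'})+R_{\lambda'}(t,x_\lambda)=\sum_{i,j}\lambda_i\lambda'_j\langle G_t(u^i)-G_t(u^j),u^i-u^j\rangle\ge0. \tag{2.3}$$

We call $\lambda$ a *$\delta$-certificate for $t$* if $R_\lambda(t,\cdot)\le\delta$ on $C$. The next lemma is standard, and we include its short proof.

**Lemma 2.1.** *Let $t\in[0,1]$ and $0<\delta<1$.*

(a) *If $t$ has no $\delta$-certificate, then some $y\in C$ satisfies $R_\lambda(t,y)>\delta$ for all $\lambda$.*

(b) *A $\delta$-certificate for $t$ can be obtained with at most $1+3d\log(2/\delta)$ further calls.*

*Proof.* Part (a) is the minimax theorem.

For (b), start from $P=C$. Call the centroid $u$ of $P$, intersect $P$ with $\{y:\langle G_t(u),u-y\rangle\ge0\}$, and repeat until a certificate exists. Suppose that none exists after $r$ calls. With $y$ from (a), we have $P\supseteq y+\frac\delta2(C-y)$, and none of the vectors $G_t(u)$ is zero. By Grünbaum's theorem [11], a cut through the centroid retains at most the fraction $1-1/e$ of the volume. Hence $(\delta/2)^d\le(1-1/e)^r$. $\square$

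Fix $0<\varepsilon\le\frac12$ and put $\delta=\varepsilon^3$. To *solve* a weight means to obtain a $\delta$-certificate for it by Lemma 2.1(b). Let $h_0$ be the power of two in $(\varepsilon/16,\varepsilon/8]$, and let $\mathcal T=h_0\mathbb Z\cap[0,1]$.

**Algorithm 2.2.**

*Step 0.* Solve the weights $0$ and $1$. Set $h:=1$.

*Step 1.* List the intervals $[kh,(k+1)h]\subseteq[0,1]$, $k\in\mathbb Z$, which contain a point of $\mathcal T$ having no $(\varepsilon/2)$-certificate. If the list is empty, go to Step 3.

*Step 2.* Solve the midpoints of the listed intervals. Set $h:=h/2$ and go to Step 1.

*Step 3.* For $t\in[0,1]$, return $x(t)=x_\lambda$, where $\lambda$ is an $(\varepsilon/2)$-certificate for a point of $\mathcal T$ nearest to $t$.

Step 1 makes no calls. Its certificates may combine all points called so far, including those called for distant weights.

Two classical results are needed for the lower bounds.

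**Lemma 2.3** (see [7] and [16, Chapter 12]). *Let $D\subset\mathbb R^d$ be compact and convex. Every monotone map from a subset of $\mathbb R^d$ into $D$ extends to a monotone map $\mathbb R^d\to D$. Such a map is continuous almost everywhere.*

**Lemma 2.4** (see [12]). *Given $n$ vectors of a Euclidean space and $0<\eta<1$, there is a linear map $T$ into $\mathbb R^\nu$, with $\nu\le c\eta^{-2}\log(2n)$, such that $|\langle Tu,Tv\rangle-\langle u,v\rangle|\le\eta\|u\|\|v\|$ for all $u,v$ among these vectors.*

## 3. Complexity theorems

We begin with the bound that holds in every dimension.

**Theorem 3.1.** *Under $(A_1)$–$(A_3)$, Algorithm 2.2 solves (1.2) with at most*

$$c_d\,\varepsilon^{-(d+1)/(d+3)}\log(1/\varepsilon)$$

*calls.*

We argue in three steps.

**Step 1.** *The algorithm stops, and its output satisfies (1.2).*

*Proof of Step 1.* Certificates remain valid when new points are called. Hence the parent of a listed interval was listed, and by induction both endpoints of a listed interval have been solved. Since $\delta\le\varepsilon/4$, the list is empty if $h=h_0$. In particular, every nonempty list has $h>\varepsilon/8$. By (2.1) and (2.2), the output has gap at most $\varepsilon/2+4h_0\le\varepsilon$.

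Now fix a nonempty list $[s_i,s_i+h]$, $i=1,\dots,n$, with $s_1<\dots<s_n$. Let $x_i$ and $\ell_i$ be the point and the affine function belonging to the $\delta$-certificate for $s_i$.

**Step 2.** *There are points $y_1,\dots,y_n\in C$ such that*

$$\ell_i(y_j)>0\ \ (i\le j),\qquad \ell_i(y_j)<0\ \ (i>j),\qquad \ell_j(y_j)\ge\frac{\varepsilon}{4h}. \tag{3.1}$$

*Proof of Step 2.* Choose an uncertified weight $t_j\in(s_j,s_j+h)$. Lemma 2.1(a) gives $y_j$ with $R_\lambda(t_j,y_j)>\varepsilon/2$ for all $\lambda$ available when the list is formed. Taking the certificate for $s_i$ in (2.1), we obtain

$$(t_j-s_i)\ell_i(y_j)>\varepsilon/2-\delta\ge\varepsilon/4 .$$

This gives (3.1).

**Step 3.** *We have $n\le\min\{1/h,\ c_d(h/\varepsilon)^{(d+1)/2}\}$, and the theorem follows.*

*Proof of Step 3.* The first bound is clear. Put $Z_j=\operatorname{conv}\{y_1,\dots,y_j\}$ and $a=\varepsilon/(8h)<1$. By (3.1), $\operatorname{dist}(y_j,Z_{j-1})\ge a$. So a cap of height $a$ of the ball $y_j+\mathbb B$ has interior disjoint from $Z_{j-1}+\mathbb B$. This cap contains a cone of height $a$ and base radius $\sqrt a$. Therefore

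$$\operatorname{vol}(Z_j+\mathbb B)\ge\operatorname{vol}(Z_{j-1}+\mathbb B)+c_da^{(d+1)/2}.$$

All these sets lie in $2\mathbb B$, which proves the second bound.

Sum over dyadic $h$, using the first bound for $h\ge\varepsilon^{(d+1)/(d+3)}$ and the second for the other values. Both series are geometric, so at most $c_d\varepsilon^{-(d+1)/(d+3)}$ weights are solved. Lemma 2.1(b) completes the proof. $\square$

For $d=2$ this gives the exponent $3/5$. The next two lemmas improve it to $1/2$.

**Lemma 3.2.** *Let $U_r=(v_r,w_r)\in\mathbb R^2\times\mathbb R$ and $Y_r$, $r=1,\dots,n$, belong to $[-1,1]^3$, and let $0<a\le1$. Suppose that $\langle U_r,Y_r\rangle\ge a$ for all $r$, and that*

$$\det(v_r,v_q)\ge0,\qquad\langle U_q,Y_r\rangle\le0\qquad(r<q).$$

*Then $n\le c\,a^{-1}\log^2(2/a)$.*

*Proof.* Put $\rho_r=\|v_r\|_\infty$, and let $b_r$ be the third coordinate of $Y_r$. If $r<q$ and $\rho_r,\rho_q\le a/8$, then

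$$a\le\langle U_r-U_q,Y_r\rangle\le a/2+|w_r-w_q| .$$

So at most $1+4/a$ indices have $\rho_r\le a/8$.

Divide the remaining indices into $O(\log^2(2/a))$ classes such that, within each class:

- the same coordinate of $v_r$ has absolute value $\rho_r$, and it has a fixed sign;
- $\rho_r\in[\rho,2\rho]$ for a fixed $\rho\le1$;
- either all $|b_r|\le a/8$, or all $b_r$ have one sign and $|b_r|\in[b,2b]$ for a fixed $b\le1$.

Fix a class. Apply to all $U_r,Y_r$ a rotation of the first two coordinates by a multiple of $\pi/2$, and if necessary a reflection of the third. We may then write $U_r=\rho_r(1,p_r,\zeta_r)$ with $|p_r|\le1$ and $|\zeta_r|\le1/\rho$, and assume $b_r>0$ in the second alternative. The determinant condition says that $p_r$ is nondecreasing. For consecutive members $r<q$ of the class,

$$\frac a{2\rho}\le\Big\langle\frac{U_r}{\rho_r}-\frac{U_q}{\rho_q},Y_r\Big\rangle\le(p_q-p_r)+b_r(\zeta_r-\zeta_q).$$

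In the first alternative this yields $p_q-p_r\ge a/4$, so the class has at most $1+8/a$ members. In the second, division by $b_r$ yields

$$\frac a{4\rho b}\le\frac{p_q-p_r}b+\zeta_r-\zeta_q .$$

The right sides telescope to at most $2/b+2/\rho$, so the class has at most $1+16/a$ members. $\square$

**Lemma 3.3.** *There is an absolute constant $c_1$ such that, for each integer $N\ge2$, some $\eta\in(0,1)$ has the following property. Let $n\le N$, let $\ell_1,\dots,\ell_n$ be affine functions on $\mathbb R^2$, and let $x_j,y_j\in\mathbb R^2$. Put $M_{ij}=\ell_i(y_j)$ and $K_{ij}=\ell_i(x_j)$. Suppose that*

$$|M_{ij}|\le1,\qquad |K_{ij}+K_{ji}|\le\eta|K_{ij}|+\eta^2\qquad\text{for all } i,j,$$

$$M_{ji}\le0,\qquad K_{ij}\ge-\eta^2\qquad\text{for } i<j .$$

*Then $\operatorname{tr}M\le c_1\log^3(2N)$.*

*Proof.* By compactness it is enough to prove the bound, with a smaller constant, for every limit $\bar M$ of such matrices $M$ as $\eta\to0$ with $n$ fixed. Write $\|K\|=\max|K_{ij}|$. After passing to a subsequence, one of two cases holds throughout.

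*Case a) $\|K\|>\eta$.* We may assume that $K/\|K\|\to\bar K$. The limit is nonzero, skew-symmetric, and nonnegative above the diagonal. Affine functions on the plane form a space of dimension three. Thus the columns of $M$ and $K$ together span at most three dimensions, and the same holds for the span $E$ of the columns of $\bar M$ and $\bar K$. The rank of $\bar K$ is even, so it equals two.

By John's ellipsoid theorem, $E$ has a Euclidean norm with $\|\cdot\|_\infty\le|\cdot|_E\le\sqrt3\|\cdot\|_\infty$. Choose an orthonormal basis $e^1,e^2$ of the column space of $\bar K$ and complete it by $e^3$, taking $e^3=0$ if $\dim E=2$. Put $U_i=(v_i,w_i)=(e^1_i,e^2_i,e^3_i)$. Skew symmetry gives $\bar K_{ij}=\kappa\det(v_i,v_j)$ with $\kappa\ne0$. Changing the sign of $e^2$ if necessary, we have $\kappa>0$.

*Case b) $\|K\|\le\eta$.* The matrix with entries $M_{ij}-K_{i1}=\langle\nabla\ell_i,y_j-x_1\rangle$ has rank at most two, and hence so does $\bar M$. Apply John's theorem to the column space of $\bar M$. Let $e^1,e^3$ be an orthonormal basis, padded with zero vectors if necessary. Set $e^2=0$ and define $U_i$ as before.

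In both cases $U_i\in[-1,1]^3$ and $\det(v_i,v_j)\ge0$ for $i<j$. Expanding the columns of $\bar M$ in the basis gives $\bar M_{ij}=2\langle U_i,Y_j\rangle$ with $Y_j\in[-1,1]^3$. By Lemma 3.2,

$$\operatorname{tr}\bar M\le2\int_0^1\#\{j:\langle U_j,Y_j\rangle\ge a\}\,da\le2+c\int_{1/N}^1\frac{\log^2(2/a)}a\,da\le c\log^3(2N).\qquad\square$$

**Theorem 3.4.** *Let $d=2$ and $\gamma>0$. Under $(A_1)$–$(A_3)$, Algorithm 2.2 makes at most $c_\gamma\,\varepsilon^{-1/2-\gamma}$ calls, where $c_\gamma$ depends only on $\gamma$.*

*Proof.* Choose $N$ with $2c_1\log^3(2N)\le N^\gamma$, and take $\eta$ from Lemma 3.3. By Theorem 3.1, we may assume that $64\varepsilon\le\eta^2$. Fix a nonempty list, use the notation of (3.1), and put $K_{ij}=\ell_i(x_j)$. By (2.1) and (2.3),

$$(s_j-s_i)K_{ij}+(t-s_j)(K_{ij}+K_{ji})\ge-2\delta\qquad\forall t\in[0,1]. \tag{3.2}$$

Except possibly for $s_1$, all $s_j$ lie in $[h,1-h]$. Divide them into $O(\eta^{-1}\log(1/\varepsilon))$ windows of consecutive indices within which $|s_i-s_j|\le\eta\min\{s_j,1-s_j\}$. Take $t=s_j$, $t=0$ and $t=1$ in (3.2). Since $2\delta/h\le16\varepsilon^2$, within each window we obtain

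$$\operatorname{sign}(j-i)K_{ij}\ge-16\varepsilon^2,\qquad|K_{ij}+K_{ji}|\le\eta|K_{ij}|+16\varepsilon^2. \tag{3.3}$$

For a nonempty set $I$ of consecutive indices in a window, let $m(I)=\max_{i,j\in I}|\ell_i(y_j)|$. Then $\varepsilon/4\le m(I)\le4$. We claim that every partition of $I$ into at most $N$ consecutive blocks $I_r$ satisfies

$$\sum_rm(I_r)\le N^\gamma m(I). \tag{3.4}$$

Choose a pair $i_r,j_r\in I_r$ attaining $m(I_r)$. First consider the blocks with $\ell_{i_r}(y_{j_r})>0$. Apply Lemma 3.3 to the functions $\ell_{i_r}/m(I)$ and the points $x_{i_r},y_{j_r}$. Its hypotheses follow from (3.1), (3.3) and $16\varepsilon^2/m(I)\le\eta^2$. So these blocks contribute at most $c_1\log^3(2N)\,m(I)$. For the other blocks, reverse their order and replace $\ell_{i_r}$ by $-\ell_{i_r}$. The hypotheses hold again and give the same bound. This proves (3.4).

A window has at most $1/h$ indices, so $\lceil\log_N(1/h)\rceil$ rounds of subdivision reduce it to singletons. By (3.4), the sum of $\ell_j(y_j)$ over a window is at most $4(N/h)^\gamma$. Adding over the windows and using (3.1), we get

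$$(n-1)\frac{\varepsilon}{4h}\le c_\gamma\,\varepsilon^{-\gamma}\log(1/\varepsilon).$$

Since $n\le1/h$, this implies $(n-1)^2\le c_\gamma\varepsilon^{-1-\gamma}\log(1/\varepsilon)$. There are $O(\log(1/\varepsilon))$ lists, and each solved weight costs $O(\log(1/\varepsilon))$ calls. The logarithms are absorbed by $\varepsilon^{-\gamma/2}$. $\square$

**Remark 3.5.** A convex–concave payoff $\Phi$ on a product of convex sets gives the monotone bifunction $f(x,y)=\Phi(y_1,x_2)-\Phi(x_1,y_2)$, whose dual gap is the duality gap of the game. Thus, when the subgradients are bounded, our upper bounds apply after scaling to all mixtures of two zero-sum games. Theorem 3.4 covers the case in which each player chooses a point of a compact interval.

## 4. Lower bounds for variational inequalities

In this section $C=\mathbb B$ and

$$F(x,y)=\langle G(x),y-x\rangle,\qquad f(x,y)=\langle H(x),y-x\rangle, \tag{4.1}$$

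where $G,H:\mathbb B\to\mathbb B$ are monotone and $1$-Lipschitz.

We allow a stronger oracle. A call either evaluates $G$ and $H$ at a point, or returns an exact resolvent. The latter is the unique $\bar x\in\mathbb B$ with

$$f_t(\bar x,y)+\tfrac1\beta\langle y-\bar x,\bar x-x\rangle\ge0\quad\forall y\in\mathbb B,$$

for $t\in[0,1]$, $\beta>0$ and $x$ chosen by the method. For the pair (4.1), each auxiliary problem and each strongly convex program of [1] then costs one call.

**Theorem 4.1.** *Suppose that a randomized method with this oracle solves (1.2) with probability at least $2/3$ for every pair (4.1) in $\mathbb R^d$. For all sufficiently small $\varepsilon$, its worst-case number of calls is at least $c_d\,\varepsilon^{-\alpha}$, for each of the following exponents:*

(a) $\alpha=\frac12$, *if $d\ge1$;*

(b) $\alpha=0.5005$, *if $d\ge3$;*

(c) $\alpha=1-c\,d^{-1/3}\log d$, *if $d\ge2$.*

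*This remains true if $H$ is affine and known to the method.*

Write points of $\mathbb R^{2\nu+1}$, $\nu\ge0$, as $x=(z,\tau)$ with $z\in\mathbb R^\nu\times\mathbb R^\nu$. Let $\omega((u,v),(u',v'))=\langle u,v'\rangle-\langle v,u'\rangle$. Define a function $\Omega$ and an affine operator $J$ by

$$\Omega(x,x')=\tau'-\tau+\omega(z,z'),\qquad\langle J(x),(\dot z,\dot\tau)\rangle=\dot\tau+\omega(z,\dot z).$$

Then

$$\langle J(x),x'-x\rangle=\langle J(x'),x'-x\rangle=\Omega(x,x'), \tag{4.2}$$

so both $J$ and $-J$ are monotone. In all our examples $H$ is a multiple of $-J$.

The first lemma hides independent signs near separated solutions.

**Lemma 4.2.** *Let $A$ be monotone on $\mathbb B\subset\mathbb R^{2\nu+1}$, bounded by $\Lambda\ge2$, and $\Lambda$-Lipschitz. Let $\phi_1,\dots,\phi_M$ be affine bijections with linear parts $D_k$, such that the ellipsoids $E_k=\phi_k(\mathbb B)\subseteq\mathbb B$ are disjoint. Let $s_k\in[0,1]$ and $\mu>0$, with $\mu\|D_k^{-1}\|^2\le\Lambda$. Suppose that each map*

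$$V_k=D_k^{\mathsf T}(A-s_kJ)\circ\phi_k$$

*vanishes at $0$, and is $\mu$-strongly monotone and $\Gamma\mu$-Lipschitz on $\mathbb B$. If $\varepsilon\le\mu/(2000\,\Gamma^2\Lambda)$, then a method as in Theorem 4.1 needs at least $M$ calls in every dimension $d\ge2\nu+1$.*

*Proof.* Define $P_k(\phi_k(\xi))=\frac\mu8(1-\|\xi\|)_+D_k^{-\mathsf T}e_1$, where $e_1$ is the first coordinate vector. For $\sigma\in\{0,\pm1\}^M$, put $A^\sigma=A+\sum_k\sigma_kP_k$. The added term is bounded by $\Lambda/8$ and is $(\Lambda/8)$-Lipschitz.

By (4.2) and the strong monotonicity of $V_k$, the operator $A^\sigma$ is monotone on each $E_k$. It equals $A$ outside their interiors. Cutting a segment at the boundaries of the ellipsoids shows that $A^\sigma$ is monotone on $\mathbb B$. Take $\sigma$ uniform on $\{\pm1\}^M$, and set

$$G=\frac{A^\sigma}{2\Lambda},\qquad H=-\frac J{2\Lambda},\qquad t_k=\frac{s_k}{1+s_k}.$$

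*A correct output determines $\sigma$.* The maps $V^\pm(\xi)=V_k(\xi)\pm\frac\mu8(1-\|\xi\|)e_1$ are $\frac78\mu$-strongly monotone on $\mathbb B$, and $\|V^\pm(0)\|=\mu/8$. Hence they have zeros $\xi^\pm$ of norm at most $1/7$. Their equations give $\|V_k(\xi^+)-V_k(\xi^-)\|\ge\mu/5$, so

$$\|\xi^+-\xi^-\|\ge4\rho,\qquad\rho=\frac1{20\Gamma}.$$

Suppose that $\sigma_k=\pm1$ and $x=\phi_k(\xi)$ with $\|\xi-\xi^\pm\|\ge2\rho$. Let $\xi'$ be the point of the segment $[\xi^\pm,\xi]$ at distance $\rho$ from $\xi^\pm$. Then $\xi'\in\mathbb B$ and

$$f_{t_k}(\phi_k(\xi'),x)=\frac{\langle V^\pm(\xi'),\xi-\xi'\rangle}{2\Lambda(1+s_k)}\ge\frac{7\mu\rho^2}{32\Lambda}>\varepsilon .$$

Thus, for a correct output, $\phi_k^{-1}(x(t_k))$ lies in one of two disjoint open balls according to the sign $\sigma_k$.

*Each answer depends on at most one sign, whose index is determined by the call.* This is clear for evaluations. For a resolvent call, let $\bar x$ be the answer when $\sigma=0$. If $\bar x$ lies in no $E_k$, it is the answer for every $\sigma$. If $\bar x\in E_k$, let $\bar x'$ be the answer when all signs except $\sigma_k$ are set to zero. Then $\bar x'\in E_k$, since otherwise it would be a second answer for $\sigma=0$. So $\bar x'$ is the answer whatever the other signs are.

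For fixed internal randomness, $M-1$ calls therefore produce at most $2^{M-1}$ outputs, and the probability of success is at most $1/2$.

In higher dimensions, let $G,H$ act on the first $2\nu+1$ coordinates and have zero remaining components. The argument is unchanged, with cylinders in place of ellipsoids. $\square$

We next construct long ordered sets on which $\Omega$ is positive. For $p=(z_p,\tau_p)$ and $r>0$, let

$$S_{p,r}(z,\tau)=\big(z_p+rz,\ \tau_p+r^2\tau-r\,\omega(z_p,z)\big).$$

This is a dilation followed by a translation of the Heisenberg group. Expanding gives

$$\Omega(S_{p,r}x,S_{q,r}x')=\Omega(p,q)+r^2\Omega(x,x')+r\,\omega(z_p-z_q,z+z'). \tag{4.3}$$

Suppose that maps $S_i=S_{b_i,\theta}$, $i=1,\dots,n$, with $0<\theta<1$, send a set $Q\ni0$ into itself. Suppose also that, for some $\kappa\ge0$ and $c_0>0$,

$$\Omega(x,x')\ge\kappa\|z-z'\|^2+c_0\qquad(x\in S_iQ,\ x'\in S_jQ,\ i<j). \tag{4.4}$$

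List the $M=n^L$ points $S_{i_1}\cdots S_{i_L}(0)$ in the lexicographic order of their words as $p_k=(z_k,\tau_k)$, $k=1,\dots,M$. Each $S_i$ multiplies both $\Omega(x,x')$ and $\|z-z'\|^2$ by $\theta^2$. Hence, if $j<k$ and the longest common prefix of their words has length $l$, then

$$\Omega(p_j,p_k)\ge\kappa\|z_j-z_k\|^2+c_0\theta^{2l}. \tag{4.5}$$

**Lemma 4.3.** *Such maps exist, with $Q\subseteq\frac34\mathbb B$, for each of the following sets of parameters:*

(i) $\nu=1$, $n=10^4$, $\theta^2=1.02/n$, $\kappa=2$, $c_0=0.004/n$;

(ii) *for every integer $m\ge1$, some $\nu\le cm^3$, and $n=2^m$, $\kappa=0$, $c_0=\theta=1/(128m)$.*

*Proof.* (i) Put $\rho=0.01$ and take the points of a helix,

$$b_i=(\zeta_i,\ i/n-\tfrac12),\qquad\zeta_i=\rho\big(\cos(400i/n),\ \sin(400i/n)\big).$$

Let $Q=\{\|z\|\le2\rho,\ |\tau|\le\frac12+\rho^2\}$. Since $\theta<0.0101$, we have $S_iQ\subseteq Q$. Also $|\Omega|\le1+6\rho^2$ on $Q\times Q$.

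For $i<j$, put $u=(j-i)/n$ and $\Delta=\|\zeta_i-\zeta_j\|\le\rho\min\{2,400u\}$. For $x,x'$ as in (4.4), we have $\|z-z'\|^2\le2\Delta^2+32\theta^2\rho^2$. So (4.3) gives

$$\Omega(x,x')-2\|z-z'\|^2\ge u+\rho^2\sin(400u)-4\Delta^2-4\theta\rho\Delta-\theta^2(1+70\rho^2).$$

If $u=1/n$, the right side is at least

$$(1+0.0399-0.0064-0.0017-1.0272)/n>c_0 .$$

If $u\ge2/n$, use $\rho^2\sin(400u)\ge-0.04u$, $4\Delta^2\le0.32u$ and $4\theta\rho\Delta\le0.002u$. The right side is then at least $0.638u-1.0272/n>c_0$.

(ii) Assign orthonormal vectors to the internal nodes of a complete binary tree of depth $m$. For the $i$-th leaf, let $u_i$ be the sum of the vectors at which its path turns left, and $v_i$ the sum of those at which it turns right. Then $\|u_i\|^2+\|v_i\|^2=m$. For $i<j$ we have $\langle u_i,v_j\rangle=1$ and $\langle v_i,u_j\rangle=0$.

Apply Lemma 2.4 with $\eta=1/(4m)$, and put $\zeta_i=(Tu_i,Tv_i)/\sqrt{32m}$. Then $\nu\le cm^3$, $\|\zeta_i\|\le\frac14$, and $\omega(\zeta_i,\zeta_j)\ge1/(64m)=2\theta$ for $i<j$.

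Take $b_i=(\zeta_i,0)$ and $Q=\{\|z\|\le\frac12,\ |\tau|\le\frac12\}$. Again $S_iQ\subseteq Q$. By (4.3), the left side of (4.4) is at least $2\theta-\frac54\theta^2-\frac12\theta\ge\theta$. $\square$

The last ingredient is a monotone operator which switches from $0$ to $J$. Define

$$\psi(v)=\begin{cases}0,&v\le-1,\\(v+1)^2/4,&|v|\le1,\\v,&v\ge1,\end{cases}\qquad\chi(v)=\begin{cases}0,&v\le-1,\\(2+3v-v^3)/4,&|v|\le1,\\1,&v\ge1.\end{cases}$$

For $p\in\mathbb B$ and $0<r\le1$, put $q(x)=\|z-z_p\|^2+r^2$ and $v(x)=\Omega(p,x)/q(x)$. Define $W_{p,r}$ by

$$\langle W_{p,r}(x),\dot x\rangle=\langle\nabla(q\,\psi(v))(x),\dot x\rangle+\chi(v(x))\,\omega(z-z_p,\dot z).$$

**Lemma 4.4.** *Let $\nu=1$.*

(i) *$W_{p,r}$ is monotone and locally Lipschitz. It equals $0$ where $v\le-1$, and $J$ where $v\ge1$.*

(ii) *On $\mathbb B$ we have $\|W_{p,r}\|\le c$, and $\|DW_{p,r}\|\le c/q$ where $|v|<1$.*

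(iii) *Let $\phi(\xi)=S_{p,r}(\xi/2)$, with linear part $D$. Then $D^{\mathsf T}(W_{p,r}-\frac12J)\circ\phi=r^2V$, where $V$ is independent of $p$ and $r$, vanishes at $0$, and is strongly monotone and Lipschitz on $\mathbb B$.*

*Proof.* Differentiation gives

$$\langle W_{p,r},\dot x\rangle=\psi'(v)\langle J(p),\dot x\rangle+2\big(\psi(v)-v\psi'(v)\big)\langle z-z_p,\dot z\rangle+\chi(v)\,\omega(z-z_p,\dot z).$$

This proves local Lipschitz continuity and gives the values for $|v|\ge1$. It also proves (ii), since $\|\nabla v\|\le c/q$ on $\mathbb B\cap\{|v|<1\}$.

Now move along a line with constant velocity $\dot x$. By (4.2), $\langle W_{p,r},\dot x\rangle$ is constant on intervals where $|v|\ge1$. Where $|v|<1$, its derivative equals

$$\tfrac12q\dot v^2+\tfrac12(1-v^2)\|\dot z\|^2+\tfrac34(1-v^2)\,\dot v\,\omega(z-z_p,\dot z).$$

Since $|\omega(z-z_p,\dot z)|\le\sqrt q\,\|\dot z\|$, this is at least

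$$\tfrac18\big(q\dot v^2+(1-v^2)\|\dot z\|^2\big). \tag{4.6}$$

Thus $W_{p,r}$ is monotone.

The substitution $S_{p,r}$ turns $q$, $\Omega(p,\cdot)$, $\omega(z-z_p,\dot z)$ and $\langle J,\dot x\rangle$ into $r^2$ times their versions for $p=0$, $r=1$. So the identity in (iii) holds with $V(\xi)=\frac12(W_{0,1}-\frac12J)(\xi/2)$. The explicit formula gives $V(0)=0$. For $p=0$, $r=1$, we have $|v|\le\frac12$ on the compact set $\frac12\mathbb B$, and there (4.6) is uniformly positive definite in $\dot x$. $\square$

*Proof of Theorem 4.1.*

*Case (a).* Take $\nu=0$, so that $J=1$. Apply Lemma 4.2 with $A(x)=x$, $s_k=k/(2M)$ and $\phi_k(\xi)=s_k+\xi/(5M)$. Here $\mu=1/(25M^2)$, $\Lambda=2$ and $\Gamma=1$, so $M$ can be taken of order $\varepsilon^{-1/2}$.

*Case (b).* Use Lemma 4.3(i) and the points $p_k$ of (4.5). Put

$$r^2=\frac{c_0\theta^{2L}}3,\qquad A=\frac1M\sum_{k=1}^MW_{p_k,r},\qquad s_k=\frac{k-\frac12}M,\qquad\phi_k(\xi)=S_{p_k,r}(\xi/2).$$

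Let $q_k,v_k$ be the functions associated with $W_{p_k,r}$. By Lemma 4.4, $A$ is monotone and is bounded on $\mathbb B$ by an absolute constant. Since $p_k\in\frac34\mathbb B$ and $r<10^{-3}$, the ellipsoids $E_k=\phi_k(\mathbb B)$ lie in $\mathbb B$.

Let $x\in E_k$, $j\ne k$ and $\Delta=\|z_j-z_k\|$. By (4.3) and (4.5),

$$|\Omega(p_j,x)-\Omega(p_j,p_k)|+q_j(x)\le\Delta^2+\tfrac32r\Delta+\tfrac74r^2\le2\Delta^2+3r^2\le|\Omega(p_j,p_k)|.$$

So $v_j(x)\ge1$ for $j<k$, and $v_j(x)\le-1$ for $j>k$, whereas $|v_k(x)|\le\frac12$. It follows that the ellipsoids are disjoint and that

$$A-s_kJ=\frac1M\Big(W_{p_k,r}-\frac12J\Big)\quad\text{on }E_k .$$

By Lemma 4.4(iii), the maps $V_k$ satisfy the hypotheses of Lemma 4.2 with $\mu=cr^2/M$ and an absolute $\Gamma$. Moreover $\|D_k^{-1}\|\le c/r^2$. Since $n\theta^2>1$, we get $\mu\|D_k^{-1}\|^2\le c/(r^2M)\le c$.

It remains to bound the Lipschitz constant of $A$ independently of $L$. Fix $x\in\mathbb B$, and for $R>0$ put

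$$I_R=\{k:|v_k(x)|<1,\ q_k(x)\le R\}.$$

For $j,k\in I_R$, the identity

$$\Omega(p_j,p_k)=\Omega(p_j,x)+\Omega(x,p_k)-\omega(z_j-z,z-z_k)$$

gives $|\Omega(p_j,p_k)|\le3R$. Suppose that $I_R$ is nonempty, and let $l$ be the length of the longest prefix common to all its words. Then $c_0\theta^{2l}\le3R$. This follows from (4.5) if $l<L$, and from $R\ge r^2$ if $l=L$. Consequently

$$\frac{|I_R|}M\le n^{-l}\le\Big(\frac{3R}{c_0}\Big)^{\gamma},\qquad\gamma=\frac{\log n}{\log\theta^{-2}}>1 .$$

All $q_k(x)$ are at most $8$. Summing over $R=8,4,2,1,\frac12,\dots$ and using Lemma 4.4, we obtain, almost everywhere,

$$\|DA(x)\|\le1+c\sum_RR^{\gamma-1}\le c .$$

Thus $\Lambda$ is an absolute constant, and Lemma 4.2 forces $n^L$ calls whenever $\varepsilon\le c(\theta^2/n)^L$. Taking the largest admissible $L$ gives the exponent

$$\frac{\log n}{\log(n/\theta^2)}=\frac{\log10^4}{2\log10^4-\log1.02}>0.5005 .$$

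*Case (c).* Use Lemma 4.3(ii). Put $a=\theta^{2L}$, $r=a/20$ and $s_k=k/M$. By (4.5), $\Omega(p_j,p_k)\ge a$ for $j<k$. On $\mathbb B$, the function $\Omega$ is $\sqrt2$-Lipschitz in each variable. Therefore the balls $B_k=p_k+2r\mathbb B\subseteq\mathbb B$ satisfy

$$\Omega(x,y)\ge a-6r\qquad(x\in B_j,\ y\in B_k,\ j<k).$$

In particular, they are disjoint. On their union define

$$A_0(x)=s_kJ(x)+\frac{x-p_k}M,\qquad x\in B_k .$$

This map is monotone on each ball. For $x\in B_j$ and $y\in B_k$ with $j<k$, (4.2) gives

$$\langle A_0(y)-A_0(x),y-x\rangle\ge(s_k-s_j)\Omega(x,y)-\frac{8r}M\ge\frac{a-14r}M>0 .$$

So $A_0$ is monotone, with values in $2\mathbb B$.

Extend $A_0$ to the whole space by Lemma 2.3. Let $A$ be its convolution with a smooth radial probability density supported in $r\mathbb B$, obtained by rescaling a fixed one. Then $A$ is monotone, bounded by $2$, and $(c_\nu/r)$-Lipschitz, where $c_\nu$ depends only on $\nu$. This convolution preserves affine maps, so $A=A_0$ on $p_k+r\mathbb B$.

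Apply Lemma 4.2 with $\phi_k(\xi)=p_k+r\xi$. Here $V_k(\xi)=r^2\xi/M$, so we may take $\mu=r^2/M$, $\Gamma=1$ and $\Lambda=c_\nu/r$. Hence $2^{mL}$ calls are needed whenever $\varepsilon\le c'_\nu(2^{-m}\theta^6)^L$. The resulting exponent is

$$\frac{m\log2}{m\log2+6\log(128m)}\ge1-\frac{c\log(2m)}m .$$

For large $d$, we can choose $m$ of order $d^{1/3}$ with $2\nu+1\le d$. The finitely many remaining dimensions are covered by increasing the constant in (c). $\square$

*Proof of Theorem 1.1.* The upper bounds follow from Theorems 3.1 and 3.4. Every pair (4.1) satisfies $(A_1)$–$(A_3)$, so Theorem 4.1 gives the lower bounds. $\square$

## References

[1] P. N. Anh and N. D. Hien, *Fixed point solution methods for solving equilibrium problems*, Bull. Korean Math. Soc. **51** (2014), 479–499.

[2] G. Antonelli and R. Young, *Vertical curves and vertical fibers in the Heisenberg group*, preprint, 2024.

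[3] Ç. Ararat, F. Ulus, and M. Umer, *Convergence analysis of a norm minimization-based convex vector optimization algorithm*, arXiv:2302.08723.

[4] S. Ben-David, N. Eiron, and H. U. Simon, *Limitations of learning via embeddings in Euclidean half spaces*, J. Mach. Learn. Res. **3** (2002), 441–461.

[5] E. Bergou, Y. Diouane, and V. Kungurtsev, *Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure*, arXiv:2004.02979.

[6] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student **63** (1994), 123–145.

[7] H. Debrunner and P. Flor, *Ein Erweiterungssatz für monotone Mengen*, Arch. Math. **15** (1964), 445–447.

[8] Q. Dong, P. Grigas, and V. Gupta, *Beyond discretization: learning the optimal solution path*, AISTATS 2025, arXiv:2410.14885.

[9] J. Forster, N. Schmitt, H. U. Simon, and T. Suttorp, *Estimating the optimal margins of embeddings in Euclidean half spaces*, Machine Learning **51** (2003), 263–281.

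[10] J. Giesen, S. Laue, J. K. Mueller, and S. Swiercy, *Approximating concavely parameterized optimization problems*, Advances in Neural Information Processing Systems **25** (2012).

[11] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math. **10** (1960), 1257–1261.

[12] W. B. Johnson and J. Lindenstrauss, *Extensions of Lipschitz mappings into a Hilbert space*, Contemp. Math. **26** (1984), 189–206.

[13] A. Kozhevnikov, *Propriétés métriques des ensembles de niveau des applications différentiables sur les groupes de Carnot*, Ph.D. thesis, Université Paris-Sud, 2015.

[14] G. M. Lee, D. S. Kim, B. S. Lee, and N. D. Yen, *Vector variational inequality as a tool for studying vector optimization problems*, Nonlinear Anal. **34** (1998), 745–765.

[15] A. Nemirovski, S. Onn, and U. G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res. **35** (2010), 52–78.

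[16] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[17] G. Rote, *The convergence rate of the sandwich algorithm for approximating convex functions*, Computing **48** (1992), 337–361.
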